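\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Tr{{\rm Tr}}
\def\one{\mathbf{1}}

\begin{document}

\title{\sf Convexifiability of Random Nonnegative Quadratic Programs: Two Thresholds for Gap-Free Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homogeneous quadratic program over the nonnegative part of the unit ball is strongly convexifiable, and so has no semi-Lagrangian duality gap. We ask how many further Gaussian quadratic constraints these properties withstand. With $n$ variables and $m\le n^{1/3}$ further constraints, the probability of a duality gap has exact order $m/n^{1/3}$. A gap is present with high probability from $m\gg n^{1/3}$ up to a sharp threshold at $2n^{3/2}\log n$, where it closes again. Strong convexifiability, by contrast, has probability at most $e^{-cm}$ in all large dimensions. The proofs rest on an exact formula for the probability that the completely positive relaxation has a rank-one solution.

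\medskip
{\bf AMS Classification:} 90C20, 90C26, 90C46, 60B20
\end{abstract}

\section{Introduction}

This paper concerns homogeneous quadratic programs (QPs) with nonnegative variables, a ball constraint and $m$ further quadratic constraints:
$$(P_m)\quad\begin{array}{rl}\displaystyle\min_{x\in\R^n_+}& x^TA_0x\\ \mbox{s.t.}& x^Tx\le 1,\quad x^TA_ix\le 0,\ \ i=1,\dots,m,\end{array}$$
where $A_0,\dots,A_m$ are symmetric matrices. Keeping the sign constraints and dualizing the others gives the semi-Lagrangian dual (see Bomze \cite{B15})
$$(D_m)\quad \sup_{u\in\R^{m+1}_+}\ \inf_{x\in\R^n_+}\Big\{x^TA_0x+u_0(x^Tx-1)+\sum_{i=1}^m u_i\,x^TA_ix\Big\}.$$
We speak of a {\bf zero duality gap} when $\min(P_m)=\sup(D_m)$.

Chieu, Jeyakumar and Li \cite{CJL} introduced two geometric properties that rule out a gap: convexifiability and the more demanding strong convexifiability. They separated the two by small examples, and proved that $(P_0)$ is strongly convexifiable for every $A_0$ \cite[Proposition 2.1]{CJL}. In the worst case, one more constraint destroys both properties (Example \ref{ex}). We ask what happens for typical data. {\it How many random constraints can be added before convexifiability is lost, and is strong convexifiability lost sooner?}

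Earlier work on the exactness of random QPs deals with semidefinite relaxations. For free variables, Burer and Ye \cite{BY} studied a model with a convex objective, and Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} proved exactness with high probability for Gaussian data and a fixed number of constraints. Chen \cite{Ch} treats the doubly nonnegative relaxation of random problems over the simplex. These relaxations cannot answer our question. Already for $m=0$ and Gaussian data, the optimal value is asymptotic to $-\sqrt{2n}$ (Montanari and Richard \cite{MR}), whereas the doubly nonnegative bound is asymptotic to $-2\sqrt n$ (Bandeira, Kunisky and Wein \cite{BKW}). We know of no earlier estimate of the probability that a semi-Lagrangian dual with random quadratic constraints is exact.

We take $A_0,\dots,A_m$ independently from the Gaussian orthogonal ensemble (GOE), and write $p(n,m)$ for the probability that $(P_m)$ is convexifiable. This is also the probability of a zero duality gap. Our contributions are as follows.
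\begin{itemize}
\item[(i)] We express the probability of a zero gap with a nonzero solution, exactly and for all $n\ge2$ and $m$, in terms of the maximizer of a single Gaussian quadratic form (Theorem \ref{thm:formula}).
\item[(ii)] We prove that $1-p(n,m)$ has exact order $mn^{-1/3}$ for $1\le m\le n^{1/3}$, and that for each $\epsilon\in(0,1)$,
$$p(n,m)\to\begin{cases}1& \mbox{if } m\ll n^{1/3},\\ 0&\mbox{if } n^{1/3}\ll m\le(2-\epsilon)n^{3/2}\log n,\\ 1&\mbox{if } m\ge(2+\epsilon)n^{3/2}\log n\end{cases}$$
(Theorem \ref{thm:main}). In the first range the optimal solution is nonzero with high probability. In the last it is zero, and the dual certifies this.
\item[(iii)] We prove that strong convexifiability has probability at most $e^{-cm}$ (Theorem \ref{thm:strong}). Thus, for $1\ll m\ll n^{1/3}$, a typical problem is convexifiable but not strongly convexifiable.
\end{itemize}
The failures at $m=1$ in (ii) and (iii) are caused by the sign constraints. With free variables and $n\ge3$, the joint range of $x^Tx$ and any two quadratic forms is convex, by Polyak's theorem \cite{Po}.

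Several of our tools are borrowed. Integral geometry was applied to random conic programs by Amelunxen and B\"urgisser \cite{AB}, and our second threshold uses the kinematic theorem of \cite{ALMT}. Counting critical points of a Gaussian field face by face is the method of \cite{TK,AT}. The eigenvalue estimates use the integration by parts known in random matrix theory as the loop equation. The dyadic argument in Section 5 follows the pattern of cube root asymptotics \cite{KP}.

Section 2 derives the exact formula, and Section 3 locates the two thresholds. Section 4 applies the same estimates to strong convexifiability. Section 5 proves the technical estimates, and Section 6 lists what remains open.

\section{Convexifiability of Random Nonnegative QPs and Duality}

Let $n\ge2$. We equip the space $S^n$ of symmetric matrices with the inner product $\langle B,X\rangle=\Tr(BX)$ and its norm. A GOE matrix has density proportional to $e^{-\|B\|^2/4}$, so its entries have variance $2$ on the diagonal and $1$ off it. We put $B_i=-A_i$ and
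$$\Sigma=\{x\in\R^n_+:\|x\|=1\},\qquad \lambda(B)=\max_{x\in\Sigma}x^TBx,\qquad \mathcal C={\rm conv}\{xx^T:x\in\R^n_+\}.$$
Positive and negative parts, $a=a_+-a_-$, are taken entrywise. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[{\bf Convexifiability} \cite{CJL}]
Let
$$\mathcal A=\{(x^Tx-1,\,x^TA_1x,\dots,x^TA_mx,\,x^TA_0x):x\in\R^n_+\}+\R^{m+2}_+.$$
Problem $(P_m)$ is {\bf convexifiable} if $\mathcal A$ and its closed convex hull meet the line $\{0_{\R^{m+1}}\}\times\R$ in the same set. It is {\bf strongly convexifiable} if $\mathcal A$ is closed and convex.
\end{definition}

Eliminating $u_0$ and applying the minimax theorem gives
\begin{equation}\label{relax}
\begin{split}-\sup(D_m)&=\inf_{u\in\R^m_+}\lambda\Big(B_0+\sum_{i=1}^m u_iB_i\Big)_+\\
&=\max\{\langle B_0,X\rangle: X\in\mathcal C,\ \Tr X\le1,\ \langle B_i,X\rangle\ge0,\ i=1,\dots,m\}.\end{split}
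\end{equation}

\begin{example}\label{ex}{\rm {\bf (A gap with one further constraint)}
Minimize $x_1x_2-x_1^2$ over $x\in\R^2_+$ with $x^Tx\le1$ and $x_1^2-x_2^2\le0$. The optimal value is $0$. The matrix $X={\rm diag}(1/2,1/2)$ is feasible in \eqref{relax}, so the dual value is at most $-1/2$.}
\end{example}

Let $X^*$ be the maximizer in \eqref{relax}. For $J\subseteq\{1,\dots,m\}$, let $X_J$ be the maximizer when the $m$ inequalities are replaced by the equations $\langle B_i,X\rangle=0$, $i\in J$. These maximizers are almost surely unique. Indeed, each feasible set is compact and independent of $B_0$, and its support function is differentiable almost everywhere. Since $0$ is feasible, a nonzero maximizer has positive value.

\begin{proposition}\label{prop:rank}{\bf (Convexifiability and rank)}
Almost surely, the following are equivalent: $(P_m)$ is convexifiable; the duality gap is zero; ${\rm rank}\,X^*\le1$. Moreover, $X^*$ has the same law as $X_J$ for an independent, uniformly random subset $J$.
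\end{proposition}
\begin{proof}
Convexifiability implies a zero gap by \cite[Theorem 2.1]{CJL}. Conversely, every point $(0,v)$ of the closed convex hull of $\mathcal A$ satisfies $v\ge\sup(D_m)$. If the gap is zero, this point lies in $\mathcal A$, because $\min(P_m)$ is attained. The equivalence with the rank condition follows from \eqref{relax} and uniqueness.

Fix $J$. By convexity, $X^*$ is nonzero with active set $J$ if and only if $X_J\ne0$ and
\begin{itemize}
\item[(a)] $\langle B_i,X_J\rangle>0$ for all $i\in\{1,\dots,m\}\setminus J$;
\item[(b)] $X_J$ stays optimal when its equations are relaxed to $\langle B_i,X\rangle\ge0$, $i\in J$.
\end{itemize}
In that case $X^*=X_J$. Given $B_0$ and $(B_i)_{i\in J}$ with $X_J\ne0$, condition (a) has probability $2^{|J|-m}$.

Changing the signs of the $B_i$, $i\in J$, preserves $X_J$ and the law of the data. We claim that, if $X_J\neq0$, exactly one choice of signs satisfies (b). The value of $X_J$ is $\inf_{u\in\R^J}\lambda(B_0+\sum u_iB_i)_+$. This equals the infimum over some orthant, so at least one choice works. For $i\in J$, the matrix $X_{J\setminus\{i\}}$ is nonzero and does not depend on $B_i$, so $\langle B_i,X_{J\setminus\{i\}}\rangle\ne0$ almost surely. It therefore has a larger value than $X_J$, and under (b) it must violate the $i$th inequality. This determines the $i$th sign.

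Hence $\P(X^*\in\mathcal S)=2^{-m}\sum_J\P(X_J\in\mathcal S)$ for every Borel set $\mathcal S\not\ni0$, and the laws agree.
\end{proof}

\subsection*{Peaks of a Gaussian quadratic form}

Call $x\in\Sigma$, with support $I$, a {\it peak} of $B$ if the largest eigenvalue of the principal submatrix $B_{II}$ is simple with eigenvector $x_I$, and $(Bx)_i<0$ for all $i\notin I$. Let $k=|I|$, and let $\lambda_1>\lambda_2\ge\dots\ge\lambda_k$ be the eigenvalues of $B_{II}$, with $\lambda_2=-\infty$ if $k=1$. Define
$$r_j=\frac1{\lambda_1-\lambda_j},\qquad R=\sum_{j=2}^kr_j,\qquad Y=R-\frac{\lambda_1}2,\qquad w(s)=e^{-s\lambda_1/2-s^2/4}\prod_{j=2}^k(1+sr_j).$$
The {\it growth constant} of the peak is
$$\gamma=\inf_{y\in\Sigma\setminus\{x\}}\frac{x^TBx-y^TBy}{1-(x^Ty)^2}.$$
Moving $x$ toward the second eigenvector shows that $\gamma\le\lambda_1-\lambda_2$. If $\gamma>0$, then $x$ is the unique maximizer on $\Sigma$, and we call it the {\it top peak}. Replacing $B$ by $B+sxx^T$, $s\ge0$, keeps $x$ a peak, adds $s$ to $\lambda_1$ and $\gamma$, and leaves $\lambda_2,\dots,\lambda_k$ unchanged.

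For a GOE matrix $B$, define a measure $\nu$ on pairs $(B,x)$ by
$$\nu(F)=\E\sum_{x\ {\rm peak\ of}\ B}F(B,x).$$
Under $\P$ and $\E$, the symbols above always refer to the top peak. We write $\E_k$ for expectation over the spectrum of a $k\times k$ GOE matrix. That spectrum is independent of the Haar distributed eigenvectors and has density proportional to
\begin{equation}\label{density}
\prod_{i<j}(\lambda_i-\lambda_j)\prod_ie^{-\lambda_i^2/4}\qquad\mbox{on }\lambda_1>\dots>\lambda_k;
\end{equation}
see \cite[Section 2.5]{AGZ}. A semicolon restricts an integral to an event.

\begin{proposition}\label{prop:peaks}{\bf (Counting and shifting peaks)}
\begin{itemize}
\item[{\rm(a)}] Almost every $B$ has a top peak. If $I$ is its support, then $\lambda(B')$ is the largest eigenvalue of $B'_{II}$ for all $B'$ near $B$.
\item[{\rm(b)}] If $F\ge0$ depends only on $k,\lambda_1,\dots,\lambda_k$, then
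$$\E F\le\nu(F)=2^{1-n}\sum_{k=1}^n\binom nk\E_kF.$$
In particular, $\nu(\gamma\le0)=1-2^{1-n}$.
\item[{\rm(c)}] For every measurable $F\ge0$ and every $s\ge0$,
\begin{align}
\nu\big(w(s)F(B+sxx^T,x)\big)&=\nu(F;\,\lambda_1-\lambda_2>s),\label{shift1}\\
\E\big[w(s)F(B+sxx^T,x)\big]&=\E[F;\,\gamma>s].\label{shift2}
\end{align}
\end{itemize}
\end{proposition}
\begin{proof}
(a) Almost surely, every principal submatrix has simple spectrum and eigenvectors without zero entries. The largest eigenvalue of $B_{II}$ is then locally strictly increasing in $B_{ii}$ for $i\in I$, and does not depend on $B_{ii}$ for $i\notin I$. By Fubini's theorem, these largest eigenvalues are almost surely distinct for distinct $I$.

A maximizer $x$ on $\Sigma$ with support $I$ locally maximizes the Rayleigh quotient of $B_{II}$, so it is a leading eigenvector. Optimality gives $(Bx)_i\le0$ for $i\notin I$, and equality has probability zero. So $x$ is a peak. The assertion about $B'$ follows from continuity and distinctness. Taking $B'=B-\epsilon xx^T$ with small $\epsilon>0$ gives $\gamma\ge\epsilon$.

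(b) Fix $I$ and the spectrum of $B_{II}$. One of the two leading unit eigenvectors is positive with probability $2^{1-k}$. Given $B_{II}$, the entries $(Bx)_i$, $i\notin I$, are independent standard normal variables, and all are negative with probability $2^{k-n}$. This proves the formula. The total mass of $\nu$ is $2-2^{1-n}$, and top peaks account for mass $1$.

(c) The shift changes neither the eigenvectors of $B_{II}$ nor the entries outside $B_{II}$. Replacing $\lambda_1$ by $\lambda_1+s$ multiplies \eqref{density} by $w(s)$. This gives \eqref{shift1}. Applying it to $F$ times the indicator of $\{\gamma>s\}$ gives \eqref{shift2}.
\end{proof}

Put $\tau=\min\{\gamma,\lambda_1\}_+$ at the top peak of $B$. Given $B$, let $N$ be a sum of independent Bernoulli variables with means $\tau r_2,\dots,\tau r_k$. These means are at most $1$, since $\gamma\le\lambda_1-\lambda_2$.

\begin{theorem}\label{thm:formula}{\bf (Probability of convexifiability)}
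For every $J$,
$$\P({\rm rank}\,X_J=1)=\P(\lambda_1>0,\ N\ge|J|).$$
Consequently, if $M$ is an independent binomial variable with parameters $m$ and $1/2$, then
$$p(n,m)=\P(\lambda_1>0,\ N\ge M)+\P(X^*=0).$$
\end{theorem}
\begin{proof}
The second formula follows from the first and Proposition \ref{prop:rank}. The first is clear for $J=\emptyset$. Let $J=\{1,\dots,j\}$ with $j\ge1$, and put $p_j=\P({\rm rank}\,X_J=1)$. The set
$$W=\{(\langle B_0,X\rangle,\dots,\langle B_j,X\rangle):X\in\mathcal C,\ \Tr X\le1\}\subset\R^{j+1}$$
is compact, convex and semialgebraic. It contains $0$, and its support function is $h(\theta)=\lambda(\sum_i\theta_iB_i)_+$. Let $e_0$ be the first coordinate vector.

{\it Step 1: A solid angle.} The nonzero extreme points of $\{X\in\mathcal C:\Tr X\le1\}$ are the matrices $xx^T$, $x\in\Sigma$. A nonzero $X_J$ has trace one, and $X_J$ is the only preimage of the far endpoint of $W\cap\R_+e_0$. Hence $X_J$ has rank one exactly when this endpoint is a nonzero extreme point of $W$. The law of $W$ is rotation invariant. So $p_j$ is the expected normalized measure of the set of directions of nonzero extreme points of $W$.

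Let $U$ be the set of unit vectors near which $h$ is positive and $C^2$. For $\theta\in U$, the point $\nabla h(\theta)$ is exposed and nonzero. The other nonzero extreme points form a set of dimension less than $j$, by the following standard facts \cite{BCR,Ro}. A semialgebraic function on the sphere is $C^2$ off a set of dimension less than $j$, and semialgebraic maps do not raise dimension. This covers the other nonzero exposed points. Every extreme point is a limit of exposed points (Straszewicz's theorem), and taking the closure of a semialgebraic set adds only a set of smaller dimension. This covers the rest.

On $U$, the map $\theta\mapsto\nabla h/\|\nabla h\|$ has Jacobian
\begin{equation}\label{jac}
h\,\|\nabla h\|^{-j-1}\det\big(\nabla^2h|_{\theta^\perp}\big).
\end{equation}
Suppose distinct $\theta,\theta'\in U$ have the same image. Then $\nabla h(\theta)=\nabla h(\theta')$, so $\theta'\ne-\theta$ and $h$ is linear on $[\theta,\theta']$. Thus \eqref{jac} vanishes at $\theta$. By the area formula, the measure in question is the integral of \eqref{jac} over $U$. By rotation invariance, $p_j$ is the expectation of \eqref{jac} at $\theta=e_0$ on the event $\lambda(B_0)>0$.

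{\it Step 2: Averaging over the constraints.} Condition on $B=B_0$. Let $x$ be its top peak and $v_2,\dots,v_k$ the other unit eigenvectors of $B_{II}$, extended by zero. Proposition \ref{prop:peaks}(a) and the perturbation formulas for a simple eigenvalue give
$$\nabla h(e_0)=(\lambda_1,\xi),\qquad \nabla^2h(e_0)|_{e_0^\perp}=2\sum_{l=2}^kr_l\,g_lg_l^T.$$
Here $\xi=(x^TB_ix)_{i=1}^j$ and $g_l=(v_l^TB_ix)_{i=1}^j$ have independent centered normal entries, of variance $2$ and $1$ respectively. By the Cauchy--Binet formula, the determinant has mean $2^jj!\,\sigma_j(r)$, where $\sigma_j$ is the $j$th elementary symmetric polynomial.

The Poisson kernel $\lambda_1(\lambda_1^2+\|\xi\|^2)^{-(j+1)/2}$ is a constant multiple of
$$\int_{\R^j}e^{-\lambda_1\|y\|}\cos(\xi^Ty)\,dy,$$
and the constant is determined by setting $\xi=0$. Since $\E\cos(\xi^Ty)=e^{-\|y\|^2}$, the kernel has mean
$$\frac{2^{-j}}{(j-1)!}\int_0^\infty s^{j-1}e^{-s\lambda_1/2-s^2/4}\,ds.$$
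Therefore
\begin{equation}\label{pj}
p_j=\int_0^\infty\frac js\,\E\big[s^j\sigma_j(r)e^{-s\lambda_1/2-s^2/4};\,\lambda_1>0\big]\,ds.
\end{equation}

{\it Step 3: Shifting the peak.} For $0<s\le\gamma$, let $\pi_j(s,B)$ be the probability that independent Bernoulli variables with means $sr_2,\dots,sr_k$ have sum $j$. The shift by $s$ replaces $r_l$ with $r_l/(1+sr_l)$, so
$$\pi_j(s,B+sxx^T)=\frac{s^j\sigma_j(r)}{\prod_l(1+sr_l)}.$$
By \eqref{shift2}, formula \eqref{pj} becomes $p_j=\E\int_0^\tau(j/s)\,\pi_j(s,B)\,ds$. Finally,
$$\frac{d}{ds}\sum_{i\ge j}\pi_i(s,B)=\sum_lr_l\,\P(\mbox{the variables other than the $l$th sum to }j-1\mid B)=\frac js\,\pi_j(s,B).$$
Hence $p_j=\P(N\ge j)$, and $N\ge j$ forces $\lambda_1>0$.
\end{proof}

\section{Thresholds for Zero Duality Gaps}

Given $B$, the mean of $N$ is $\tau R$. We show that $\gamma$ has order $n^{-1/6}$ and $R$ has order $n^{1/2}$, which accounts for the exponent $1/3$. From now on $n$ is sufficiently large, and
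$$t=n^{-1/6},\qquad \rho_j=\frac1{\lambda_1+t-\lambda_j},\qquad T=\sum_{j=2}^k\rho_jr_j,\qquad \phi=\sum_{j=2}^k\rho_j-\frac{\lambda_1+t}2.$$
Since $r_j=\rho_j+t\rho_jr_j$, we have $Y=\phi+t/2+tT$. The {\it statistical dimension} $\delta(K)$ of a closed convex cone $K$ is the mean squared norm of the projection of a standard normal vector onto $K$. The following estimates are proved in Section 5.

\begin{proposition}\label{prop:est}{\bf (Basic estimates)}
\begin{itemize}
\item[{\rm(a)}] We have $\nu(T+\phi^2)\le Ct^{-2}$, $\nu(|Y|)\le C/t$, $\nu(R)\le2\sqrt n$, $\nu(\lambda_1<\sqrt n)\le C/n$ and $\E[\gamma R]\le Cn^{1/3}$.
\item[{\rm(b)}] For every $L\ge1$, $\nu(\gamma<-Lt)\le C/L+C/n$.
\item[{\rm(c)}] The completely positive cone satisfies $\delta(\mathcal C)=(1+o(1))\,n^{3/2}\log n$.
\end{itemize}
\end{proposition}

About half of the mass of $\nu$ lies on peaks other than the top one. By part (b), a shift of order $t$ turns most of them into top peaks. This yields the lower bound in the next result.

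\begin{proposition}\label{prop:gamma}{\bf (Small growth constants)}
For all $s>0$, $\P(\gamma\le s)\le Cs/t$. There is an absolute constant $L\ge1$ such that
$$\P(\gamma\le s,\ R\le L\sqrt n)\ge cs/t\qquad\mbox{for }0<s\le t.$$
Moreover, $-\E Y\ge c/t$.
\end{proposition}
\begin{proof}
Differentiation gives $w'(u)=w(u)\,Y(B+uxx^T,x)$. Applying \eqref{shift2} twice, we obtain
\begin{equation}\label{cdf}
\P(\gamma\le s)=1-\E w(s)=-\int_0^s\E[Y;\,\gamma>u]\,du.
\end{equation}
The upper bound follows from $\E|Y|\le C/t$.

Let $\mathcal N$ be the set of pairs $(B,x)$ with
$$-Lt\le\gamma\le0,\qquad |Y|\le L/t,\qquad T\le L/t^2,\qquad R\le L\sqrt n.$$
By Propositions \ref{prop:peaks}(b) and \ref{prop:est} and Markov's inequality, we can fix $L$ so that $\nu(\mathcal N)\ge1/2$. Now use $\log(1+a)\ge a-a^2/(1+a)$ for $a\ge0$, together with $T=\sum r_j^2/(1+tr_j)$. For $0\le u\le(L+1)t$, these give
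$$\log w(u)\ge uY-(L+1)^2t^2(T+1/4).$$
So $w(u)\ge c$ on $\mathcal N$. A shift does not increase $R$, and hence \eqref{shift1} yields
$$\P(\gamma\le s,\ R\le L\sqrt n)=\nu(0<\gamma\le s,\ R\le L\sqrt n)\ge c\,\nu\big(\mathcal N\cap\{0<\gamma+u\le s\}\big).$$
Integrate over $u\in[0,(L+1)t]$. For $s\le t$, each pair in $\mathcal N$ contributes an interval of length $s$, which proves the lower bound. Dividing \eqref{cdf} by $s$ and letting $s\downarrow0$ proves the last assertion.
\end{proof}

We use the following theorem of Amelunxen, Lotz, McCoy and Tropp \cite[Theorem I]{ALMT}. Let $K,K'$ be closed convex cones in $\R^d$, let $Q$ be a Haar orthogonal matrix, and let $\eta\in(0,1)$ and $a=\sqrt{8d\log(4/\eta)}$. Then $\P(K\cap QK'\ne\{0\})$ is at most $\eta$ if $\delta(K)+\delta(K')\le d-a$, and at least $1-\eta$ if $\delta(K)+\delta(K')\ge d+a$.

\begin{theorem}\label{thm:main}{\bf (Two thresholds for convexifiability)}
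There are absolute constants $c,C>0$ such that, for each $\epsilon\in(0,1)$ and all sufficiently large $n$:
\begin{itemize}
\item[{\rm(i)}] $c\,mn^{-1/3}\le1-p(n,m)\le C\,mn^{-1/3}$ if $1\le m\le n^{1/3}$;
\item[{\rm(ii)}] $p(n,m)\le Cn^{1/3}/m+2/n$ if $1\le m\le(2-\epsilon)n^{3/2}\log n$;
\item[{\rm(iii)}] $p(n,m)\ge1-2/n$ if $m\ge(2+\epsilon)n^{3/2}\log n$.
\end{itemize}
\end{theorem}
\begin{proof}
We first estimate $\P(X^*=0)$. By uniqueness, $X_J=0$ exactly when $\mathcal C$ meets the cone
$$\{X:\langle B_0,X\rangle\ge0,\ \langle B_i,X\rangle=0,\ i\in J\}$$
only at $0$. Put $d=n(n+1)/2$. This cone is $\{0\}$ if $|J|\ge d$. Otherwise it is a uniformly rotated half of a subspace, with statistical dimension $d-|J|-1/2$. Apply the quoted theorem with $\eta=1/n$, so that $a=O(n\sqrt{\log n})$. By Proposition \ref{prop:est}(c),
$$\P(X_J=0)\ \begin{cases}\le1/n&\mbox{if }|J|\le(1-\epsilon/4)n^{3/2}\log n,\\ \ge1-1/n&\mbox{if }|J|\ge(1+\epsilon/4)n^{3/2}\log n.\end{cases}$$
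Proposition \ref{prop:rank} and Chebyshev's inequality for $M$ now show that $\P(X^*=0)$ is at most $2/n$ in cases (i) and (ii), and at least $1-2/n$ in case (iii). This proves (iii).

Part (ii) follows from Theorem \ref{thm:formula}, because
$$\P(N\ge M)\le\P(M<m/4)+\frac{4\,\E N}m\le\frac{4+4\,\E[\gamma R]}m\le\frac{Cn^{1/3}}m.$$

For the upper bound in (i), let $\mathcal E=\{\lambda_1\ge\sqrt n,\ Y\ge-\sqrt n/4\}$. Proposition \ref{prop:est}(a) gives $\P(\mathcal E^c)\le Cn^{-1/3}$. On $\mathcal E$ we have $R\ge\sqrt n/4$, so $\tau R\ge\min\{\gamma\sqrt n,n\}/4$. Also,
$$\P(N<m\mid B)\le\E[e^{1-N/m}\mid B]\le e^{1-\tau R/(2m)}.$$
The first bound of Proposition \ref{prop:gamma} implies $\E e^{-b\gamma}\le C/(bt)$ for $b>0$. Hence
$$1-p(n,m)\le\P(\mathcal E^c)+\E e^{1-\gamma\sqrt n/(8m)}+e^{1-n/(8m)}\le Cmn^{-1/3}.$$

For the lower bound, take $s=m/(4L\sqrt n)\le t$ in Proposition \ref{prop:gamma}. With probability at least $cmn^{-1/3}$ we have $\tau R\le m/4$, and then $\P(N<m/2\mid B)\ge1/2$. Since $\P(M\ge m/2)\ge1/2$, we conclude that
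$$1-p(n,m)\ge\P(N<M)-2/n\ge cmn^{-1/3}.\qedhere$$
\end{proof}

\section{Application to Strong Convexifiability}

Convexifiability tests $\mathcal A$ along one line, whereas strong convexifiability tests all of it. We now show that $-\E Y$ measures the total length of the segments bridging nonconvex parts of the joint range of two forms.

\begin{theorem}\label{thm:strong}{\bf (Failure of strong convexifiability)}
There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $m\ge1$, problem $(P_m)$ is strongly convexifiable with probability at most $e^{-cm}$.
\end{theorem}
\begin{proof}
If $\mathcal A$ is convex, then slicing and projecting shows that
$$\mathcal W=\{(x^TB_0x,\,x^TB_1x):x\in\R^n_+,\ \|x\|\le1\}-\R^2_+$$
is convex. The same holds for every other pair of the matrices. There are $\lceil m/2\rceil$ disjoint, and hence independent, pairs. It therefore suffices to show that $\mathcal W$ is nonconvex with probability at least $c$.

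Put $B(\theta)=B_0\cos\theta+B_1\sin\theta$ and $h(\theta)=\lambda(B(\theta))$. This is the support function of a compact semialgebraic set in the plane. So $h$ is $C^2$ off finitely many points, and $h'$ has bounded variation and nonnegative jumps. The sum of the jumps in $(0,\pi/2)$ is
$$V=h'(\pi/2)-h'(0)-\int_0^{\pi/2}h''(\theta)\,d\theta.$$
For fixed $\theta$, the matrices $B(\theta)$ and $B'(\theta)$ are independent GOE matrices. As in Step 2 of Theorem \ref{thm:formula}, $h'(\theta)$ is centered normal with variance $2$, and
$$-h''(\theta)=\lambda_1-2\sum_{j=2}^kr_jg_j^2,$$
where the $g_j$ are independent standard normal variables given $B(\theta)$. Thus $\E V=-\pi\,\E Y\ge c/t$ by Proposition \ref{prop:gamma}. On the other hand, $r_j\ge\rho_j$ gives
$$-h''(\theta)\le-2\phi-2\sum_{j=2}^k\rho_j(g_j^2-1).$$
The right side has second moment at most $4\E\phi^2+8\E T\le Ct^{-2}$. Since $V\ge0$, Minkowski's inequality gives $\E V^2\le Ct^{-2}$. Therefore
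$$\P(V>0)\ge(\E V)^2/\E V^2\ge c.$$

With probability $1-(3/4)^n$, some diagonal entry is positive in both $B_0$ and $B_1$, and then $h>0$ on $[0,\pi/2]$. Moreover, matrices with a repeated eigenvalue form a cone of codimension two. So, almost surely, all principal submatrices of all $B(\theta)$ have simple spectra. Each $B(\theta)$ then has only finitely many maximizers on $\Sigma$.

Suppose these two events hold and $V>0$, and let $\theta\in(0,\pi/2)$ be a jump of $h'$. Two maximizers of $B(\theta)$ have distinct images $z,z'\in\mathcal W$. If $\mathcal W$ were convex, every point of $[z,z']$ would be dominated entrywise by the image of some $x\ge0$ with $\|x\|\le1$. As $\cos\theta$, $\sin\theta$ and $h(\theta)$ are positive, this $x$ would be a maximizer on $\Sigma$ whose image is that very point. This gives infinitely many maximizers, a contradiction.
\end{proof}

\section{Appendix: Technical Estimates}

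We prove the three parts of Proposition \ref{prop:est}. The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} states that, of two Gaussian processes with equal means, the one with larger mean square increments has the larger expected supremum. Let $B$ be a GOE matrix and $g$ a standard normal vector. For unit vectors $u,v$, we have $\E(u^TBu-v^TBv)^2=4-4(u^Tv)^2\le4\|u-v\|^2$. Hence
\begin{equation}\label{SF}
\E\sup(u^TBu+b)\le\E\sup(2g^Tu+b),
\end{equation}
where the suprema run over any fixed set of pairs $(u,b)$ with $\|u\|=1$ and $b\le0$. In particular, $|\E_k\lambda_j|\le\E_k\lambda_1\le2\sqrt k$. We also use the Gaussian Poincar\'e inequality: a $1$-Lipschitz function of $g$ has variance at most $1$, and one of $B$ has variance at most $2$. Finally, $\nu(k<n/3)\le2e^{-n/18}$ by Proposition \ref{prop:peaks}(b) and Hoeffding's inequality.

\medskip
\noindent{\large\bf Eigenvalues near the edge.}

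\begin{proof}[Proof of Proposition \ref{prop:est}(a)]
Fix $l\in\{1,2\}$ and $l\le k\le n$. Put $z=\lambda_l+t$ and
$$a_j=\frac1{z-\lambda_j}\quad(j>l),\qquad \phi_l=\sum_{j>l}a_j-\frac z2,\qquad T_l=\sum_{j>l}\frac{a_j}{\lambda_l-\lambda_j}.$$
Thus $\phi_1=\phi$ and $T_1=T$. The density \eqref{density} vanishes linearly where two eigenvalues meet. So $\E_kT_l<\infty$, and integration by parts gives
\begin{equation}\label{ibp}
\E_k\Big[\frac{\partial f}{\partial\lambda_j}+f\Big(\sum_{i\ne j}\frac1{\lambda_j-\lambda_i}-\frac{\lambda_j}2\Big)\Big]=0
\end{equation}
for bounded smooth $f$ with bounded derivatives.

Take $f=a_j$ and sum over $j>l$. Since $(a_j-a_i)/(\lambda_j-\lambda_i)=a_ia_j$ and $\lambda_ja_j=za_j-1$, we obtain
$$\E_k\Big[\phi_l^2+\sum_{j>l}a_j^2\Big]=D_l+2\,\E_k\sum_{i\le l<j}\frac{a_j}{\lambda_i-\lambda_j},\qquad D_l:=\frac{\E_kz^2}4-k+l.$$
Consequently,
\begin{equation}\label{loop}
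0\le\E_k\phi_l^2\le D_l+4\,\E_kT_l.
\end{equation}
The bound $\E_kz^2\le(2\sqrt k+t)^2+2$ gives $D_l\le Ct^{-2}$.

Next take $f=1$ and $j=l$ in \eqref{ibp}. This gives $\E_k\phi_l+t/2+t\,\E_kT_l=b_l$, where $b_1=0$ and $b_2=\E_kr_2$. By \eqref{loop}, the number $y_l=t^2\E_kT_l$ satisfies
$$y_l\le tb_l+\sqrt{C+4y_l}.$$
Hence $y_1\le C$. Since $r_2\le1/t+tT$, we get $tb_2\le C$, and so $y_2\le C$ as well. It follows that $\E_k(T+\phi^2)\le Ct^{-2}$ and $\E_k|Y|\le C/t$. The identity with $l=1$ also says that $\E_kR=\E_k\lambda_1/2\le\sqrt n$. Proposition \ref{prop:peaks}(b) now gives the first three bounds.

Let $k\ge n/3$. By \eqref{loop}, $D_2\ge-Ct^{-2}$, so $(\E_k\lambda_2+t)^2\ge4k-Cn^{1/3}$. Symmetry gives $\E_k\lambda_2\ge0$, and therefore
\begin{equation}\label{edge}
2\sqrt k-Ct\le\E_k\lambda_2\le\E_k\lambda_1\le2\sqrt k.
\end{equation}
Chebyshev's inequality yields the fourth bound. For the last, note that $\gamma R\le n$ always, and that for $k\ge2$,
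$$\gamma R\le(\lambda_1-\lambda_2)R\le(\lambda_1-\lambda_2+t)\sum_{j}\rho_j.$$
Under $\E_k$ with $k\ge n/3$, the first factor on the right has mean at most $Ct$ and variance at most $8$. The second has mean at most $\sqrt n$ and variance at most $Ct^{-2}$. So the product has mean at most $Ct\sqrt n+C/t\le Cn^{1/3}$.
\end{proof}

\noindent{\large\bf Peaks other than the top one.}

\begin{proof}[Proof of Proposition \ref{prop:est}(b)]
{\it Step 1: Comparison with a linear process.} By the proof of Proposition \ref{prop:peaks}(b), the measure $\nu/2$ has the following description. Take a standard normal $\zeta\in\R^n$, put $I=\{i:\zeta_i>0\}$, and discard the outcome $I=\emptyset$. Given $\zeta$, take a GOE spectrum of size $k=|I|$, and set
$$\omega=\|\zeta_+\|,\qquad x=\zeta_+/\omega,\qquad Bx=\lambda_1x-\zeta_-.$$
Let $G$ be the compression of $B$ to $x^\perp$. Its block on $\R^I\cap x^\perp$ has eigenvalues $\lambda_2,\dots,\lambda_k$ and Haar eigenvectors. Its other entries are independent of this block and distributed as in the GOE.

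By Cauchy interlacing, $(\lambda_2,\dots,\lambda_k)$ can be coupled with an entrywise larger GOE spectrum of size $k-1$. Substituting this spectrum gives a matrix $G'\succeq G$ which, given $\zeta$, is a GOE matrix on $x^\perp$.

Let $\mathcal D$ be the set of pairs $(u,\alpha)$ with $\|u\|=1$, $u\perp x$, $\alpha>0$ and $u+\alpha x\ge0$. The points $(u+\alpha x)/\sqrt{1+\alpha^2}$ are dense in $\Sigma\setminus\{x\}$. Inserting them into the definition of $\gamma$ gives
$$\gamma=\lambda_1-\Lambda,\qquad \Lambda:=\sup_{\mathcal D}\big(u^TGu-2\alpha\zeta_-^Tu\big)\ge\lambda_2.$$
Let $g\in\R^n$ be an independent standard normal vector, and put
$$\Gamma=\sup_{\mathcal D}\big(g^Tu-\alpha\zeta_-^Tu\big).$$
Since $\zeta_-^Tu\ge0$ on $\mathcal D$, we have $\Gamma\le\|g\|$. Applying \eqref{SF} to $G'$ gives $\E[\Lambda\mid\zeta]\le2\,\E[\Gamma\mid\zeta]$; in this proof, $\E$ and $\P$ refer to the construction just described. We shall prove that
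\begin{equation}\label{goal}
\E\big[(\Gamma-\|g_I\|)_+;\,k\ge n/3\big]\le Ct.
\end{equation}
As $\E[\|g_I\|\mid\zeta]\le\sqrt k$, inequalities \eqref{goal} and \eqref{edge} give $\nu(\Lambda-\lambda_2;\,k\ge n/3)\le Ct$. Since $\Lambda-\lambda_2\ge\max\{0,-\gamma\}$, Markov's inequality then finishes the proof.

{\it Step 2: A deterministic bound.} Fix $\alpha>0$ and put
$$y=g+\alpha\zeta,\qquad d=x^Ty_-,\qquad \xi=x^Tg,\qquad \Delta(\alpha)=\sum_{i\notin I}(y_i)_+^2-\sum_{i\in I}(y_i)_-^2.$$
Let $q$ be the norm of the projection of $y_+$ onto $x^\perp$. If $(u,\alpha)\in\mathcal D$, then $u\perp\zeta_+$ and $u\ge-\alpha x$. Hence
$$g^Tu-\alpha\zeta_-^Tu=y_+^Tu-y_-^Tu\le q+\alpha d=:f(\alpha).$$
For $i\in I$, the square of the $i$th entry of $y_+-\alpha\zeta_+$ is $g_i^2-(y_i)_-^2-2\alpha\zeta_i(y_i)_-$. Also, $x^T(y_+-\alpha\zeta_+)=\xi+d$. Thus
$$q^2=\|g_I\|^2+\Delta-2\alpha\omega d-(\xi+d)^2.$$
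Using $2\omega q\le\omega^2+q^2$, we first get
\begin{equation}\label{crude}
f-\omega\le\frac{\|g_I\|^2-\omega^2+\Delta}{2\omega}.
\end{equation}
Substituting $q=f-\alpha d$, we then get
\begin{equation}\label{fine}
\begin{split}f^2-\|g_I\|^2&=\Delta+2\alpha d(f-\omega)-\alpha^2d^2-(\xi+d)^2\\
&\le\Big[\Delta-\tfrac12(1+\alpha^2)d^2\Big]+2(f-\omega)_+^2+\xi^2.\end{split}
\end{equation}

{\it Step 3: Maximizing over $\alpha$.} Put $\epsilon_i=-{\rm sign}\,\zeta_i$ and $\eta_i=\epsilon_ig_i$. The variables $\epsilon_i,\eta_i,|\zeta_i|$ are all independent. With $U_i(\alpha)=|\zeta_i|(\eta_i-\alpha|\zeta_i|)_+$, we have
$$\omega\,d(\alpha)=\sum_{i:\,\epsilon_i=-1}U_i(\alpha),\qquad \Delta(\alpha)=2\int_\alpha^\infty\sum_{i=1}^n\epsilon_iU_i(a)\,da.$$
Restricting to $\eta_i\ge2$ and $|\zeta_i|\le1/(1+a)$ shows that $\E U_i(a)\ge c(1+a)^{-2}$. Since $U_i(a)$ vanishes unless $a|\zeta_i|\le\eta_i$, we also have $\E U_i(a)^2\le C(1+a)^{-3}$. Minkowski's inequality now gives
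\begin{equation}\label{maximal}
\E\sup_{\alpha>a}\Delta(\alpha)^2\le\frac{Cn}{1+a}\qquad(a\ge0).
\end{equation}

Let $j_0$ be the largest integer with $2^{j_0}\le n^{1/3}$. Let $\mathcal H$ be the event that $n/4\le\omega^2\le n$, that $\|g_I\|^2\ge n/4$, and that $\omega\,d(2^j)$ is at least half its mean for $j=0,\dots,j_0$. By Chebyshev's inequality,
$$\P(\mathcal H^c)\le C\sum_{j\le j_0}2^j/n\le Cn^{-2/3}.$$

Let $K_0=(0,1]$ and $K_j=(2^{j-1},2^j]$ for $1\le j\le j_0$. The function $d$ is nonincreasing. So, on $\mathcal H$, we have $\frac12(1+\alpha^2)d^2\ge cn4^{-j}$ for $\alpha\in K_j$. By \eqref{maximal} and the inequality $(v-b)_+\le v^2/b$ for $b>0$,
$$\E\Big[\sup_{\alpha\in K_j}\big(\Delta-\tfrac12(1+\alpha^2)d^2\big)_+;\,\mathcal H\Big]\le\frac{Cn2^{-j}}{n4^{-j}}=C2^j.$$
These bounds sum to at most $Cn^{1/3}$. By \eqref{maximal}, the range $\alpha>2^{j_0}$ contributes at most $C(n2^{-j_0})^{1/2}\le Cn^{1/3}$.

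The last two terms of \eqref{fine} contribute at most $C$ on $\mathcal H$. This follows from \eqref{crude}, \eqref{maximal}, $\E(\|g_I\|^2-\omega^2)^2\le Cn$ and the fact that $\xi$ is standard normal. Since $\|g_I\|\ge\sqrt n/2$ on $\mathcal H$, we obtain
$$\E[(\Gamma-\|g_I\|)_+;\,\mathcal H]\le n^{-1/2}\,\E\Big[\sup_\alpha(f^2-\|g_I\|^2)_+;\,\mathcal H\Big]\le Ct.$$
Finally, $\E[\|g\|;\,\mathcal H^c]\le\sqrt n\,\P(\mathcal H^c)+\P(\mathcal H^c)^{1/2}\le Ct$. This proves \eqref{goal}.
\end{proof}

\noindent{\large\bf Statistical dimension of the completely positive cone.}

\begin{proof}[Proof of Proposition \ref{prop:est}(c)]
Let $\Pi$ be the projection of a GOE matrix $B$ onto $\mathcal C$. Then $\E\|\Pi\|^2=2\delta(\mathcal C)$. Write $\one$ for the vector of ones and $I_n$ for the identity matrix.

{\it Upper bound.} Put $s=\sqrt{\log n}$, $b=sn^{-1/4}$ and $a=\lambda(B-b\one\one^T)$. The matrix $B-aI_n-b\one\one^T$ lies in the polar cone of $\mathcal C$, and $\|\Pi\|$ is the distance from $B$ to that cone. Hence
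$$\|\Pi\|^2\le na^2+2nab+n^2b^2.$$
For $x\in\Sigma$ we have $2g^Tx-b(\one^Tx)^2\le s^2/b+2\|(g-s\one)_+\|$. Also, $\E(g_i-s)_+^2\le e^{-s^2/2}=n^{-1/2}$. So \eqref{SF} gives $\E a\le(s+2)n^{1/4}$. As $\E a\ge-b$ and $a$ has variance at most $2$, we obtain $\E\|\Pi\|^2\le(2+o(1))n^{3/2}\log n$.

{\it Lower bound.} Put $d=\sqrt n\log n$, and now choose $s$ with $\P(g_1>s)=d/n$. Then $s^2=(1+o(1))\log n$. Let $H$ be the adjacency matrix of the graph whose edges are the pairs $i\ne j$ with $B_{ij}>s$. With $\beta=n^{1/4}/d$, the matrix $X=(I_n+\beta H)^2$ belongs to $\mathcal C$.

The entries $B_{ij}$ and $(H^2)_{ij}$ are independent, so
$$\E\langle B,X\rangle=2\beta\,\E\langle B,H\rangle\ge2\beta(n-1)ds=2n^{1/4}(n-1)s.$$
Counting closed walks of length at most four gives
$$\E\|X\|^2\le n+6\beta^2nd+4\beta^3d^3+\beta^4(d^4+2nd^2+nd)=(2+o(1))n.$$
Since $\langle B,X\rangle\le\langle\Pi,X\rangle$, the Cauchy--Schwarz inequality yields
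$$\E\|\Pi\|^2\ge\frac{(\E\langle B,X\rangle)^2}{\E\|X\|^2}\ge(2-o(1))n^{3/2}\log n.\qedhere$$
\end{proof}

\section{Conclusion and Future Work}

For Gaussian data, convexifiability and strong convexifiability behave very differently. Strong convexifiability fails with high probability once the number of constraints grows at all. Convexifiability, and with it a zero duality gap, survives until that number reaches order $n^{1/3}$, and returns at $2n^{3/2}\log n$.

Three questions remain open. For fixed $m\ge1$, Theorem \ref{thm:strong} bounds the probability of strong convexifiability away from one, but we have not shown that it tends to zero with $n$. We have also not identified a limit of $p(n,m)$ when $m/n^{1/3}$ converges to a positive number; Theorem \ref{thm:formula} points to the law of $n^{1/6}\gamma$ as the object to study. Finally, the exact formula uses homogeneous Gaussian data, and extending the thresholds to linear terms, binary variables or other distributions will require further arguments.

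\end{document}
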